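# Crossing a Critical Temperature Exponentially Accelerates Key Recovery in Single-Location Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marion et al. (2025) proved that projected gradient descent on a simplified attention layer recovers the hidden key and value of single-location regression, provided it starts on an invariant manifold that depends on them. They left open the speed of convergence, random initialization, and the role of the inverse temperature schedule. We study these questions in dimension $d\to\infty$, for monotone schedules with values in a fixed compact interval $I\subset(0,\infty)$, and find a sharp threshold. If $\sqrt3/2\notin I$, every schedule needs training time $e^{\Omega(d)}$ to correlate with the hidden key. If $\sqrt3/2$ is interior to $I$, however short $I$ is, a decreasing schedule recovers both parameters in training time $O(\log d)$, which is optimal. This acceleration is impossible on the invariant manifold. It works by first making the key collapse onto the value and then releasing it.

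## 1 Introduction

An attention layer (Vaswani et al., 2017) uses keys to select tokens and values to read them. Single-location regression, introduced by Marion et al. (2025), isolates these two operations. The label is a linear function of one token in a sequence, and this token is marked by a hidden direction. The task has since been used to study softmax attention (Dohmatob, 2025; Duranthon et al., 2026), multiple heads (Sagitova et al., 2026), and axial attention (Pantea and Dieuleveut, 2026).

On the optimization side, Marion et al. (2025, Theorem 5) show that projected gradient descent (PGD) recovers the hidden key and value at any constant inverse temperature. Their theorem gives no rate, and it assumes an initialization on a manifold $\mathcal M$ defined by the unknown parameters. From a random initialization, their experiments succeed consistently only when the inverse temperature decreases during training. Pantea and Dieuleveut (2026) also prove convergence on $\mathcal M$ and also observe that the schedule matters. To our knowledge, no benefit of a schedule has been proved in these models. Appendix D discusses further related work.

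**Contributions.** We determine how fast recovery can be, from a uniformly random initialization, when the inverse temperature stays in a range independent of the dimension $d$. The answer depends on the number $\lambda_c=\sqrt3/2$, whatever the sequence length and the token variance.

- Under every monotone schedule that stays on one side of $\lambda_c$ and away from it, the overlap with the hidden key after training time $t$ is $O(\sqrt{\log(d+t)/d})$. In polynomial time, this beats a random guess by a factor of at most $O(\sqrt{\log d})$.
- An arbitrarily small decrease across $\lambda_c$ brings the recovery time down to $\Theta(\log d)$.
- On $\mathcal M$, the exponential lower bound holds for every schedule in the range, including those that cross $\lambda_c$.

Marion et al. suggested handling random initialization by showing that the dynamics stay close to $\mathcal M$. Our results show what such an approach misses: the fast trajectories travel far from $\mathcal M$.

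**Organization.** Section 2 recalls the model. Section 3 identifies the critical temperature and describes the mechanism. Section 4 states the main results, and Section 5 concludes. All proofs are in the Appendix.

## 2 Single-location regression and its training algorithm

### 2.1 Statistical setting

Let $k^\star,v^\star\in\mathbb S^{d-1}$ be orthogonal, and put $m=\sqrt{d/2}$. Given a latent index $J_0$, the tokens $X_1,\dots,X_L\in\mathbb R^d$ are independent, with
$$X_{J_0}\sim\mathcal N(mk^\star,\gamma^2I_d),\qquad X_i\sim\mathcal N(0,I_d)\quad(i\ne J_0).$$
The label is $Y=X_{J_0}^\top v^\star+\xi$, where $\xi$ is independent centered noise of variance $\varepsilon^2$. The attention predictor with key $k$, value $v$ and inverse temperature $\lambda>0$ has risk
$$\mathcal R_\lambda(k,v)=\mathbb E\Big[\Big(Y-\sum_{i=1}^L\operatorname{erf}(\lambda X_i^\top k)\,X_i^\top v\Big)^2\Big],\qquad k,v\in\mathbb S^{d-1}.$$
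We use the overlaps
$$\kappa=k^\top k^\star,\quad \nu=v^\top v^\star,\quad \theta=v^\top k^\star,\quad \eta=k^\top v^\star,\quad \rho=k^\top v,$$
and the rescaled overlaps $x=m\kappa$ and $y=m\theta$.

### 2.2 Projected gradient descent

**Definition 1 (PGD).** For a step size $\alpha$ and a schedule $(\lambda_j)_{j\ge0}$, let
$$k_{j+1}=\operatorname{Proj}\big(k_j-\alpha(I_d-k_jk_j^\top)\nabla_k\mathcal R_{\lambda_j}(k_j,v_j)\big),$$
$$v_{j+1}=\operatorname{Proj}\big(v_j-\alpha(I_d-v_jv_j^\top)\nabla_v\mathcal R_{\lambda_j}(k_j,v_j)\big),$$
where $\operatorname{Proj}(z)=z/\|z\|$. We call $\alpha j$ the *training time* of step $j$.

Each step preserves $\mathcal M=\{\theta=\eta=\rho=0\}$ (Marion et al., 2025, Lemma 4). The pairs $(k,v)$ and $(-k,-v)$ define the same predictor, so recovery is understood up to a common sign.

**Assumption 1.** The length $L\ge2$, the parameter $\gamma>0$, a compact interval $I\subset(0,\infty)$ and a failure probability $p\in(0,1)$ are fixed. The dimension $d$ is sufficiently large, and $0<\alpha\le d^{-3}$.

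Throughout, $c$ and $C$ denote positive constants that depend only on $L,\gamma,I,p$. A subscript indicates a further dependence.

## 3 The risk and its critical temperature

Define
$$b=\frac{2\lambda}{\sqrt{\pi(1+2\lambda^2)}},\qquad \ell=(L-1)b,\qquad w=(L-1)\,b^2\Big(\frac{2}{\sqrt{1+4\lambda^2}}-1\Big).$$
The next statement regroups the risk formula of Marion et al. (2025, Appendix C).

**Proposition 1.** *Let $G_\star,G_v,G_k$ be jointly Gaussian standard variables with $\mathbb EG_\star G_v=\nu$, $\mathbb EG_\star G_k=\eta$ and $\mathbb EG_vG_k=\rho$. Put $\phi=\operatorname{erf}(\lambda(x+\gamma G_k))$ and $Z=y+\gamma G_v$. Then*
$$\mathcal R_\lambda(k,v)=\varepsilon^2+(L-1)\,\mathbb E\operatorname{erf}^2(\lambda G_k)+w\rho^2+\mathbb E\big[(\gamma G_\star-\phi Z-\ell\rho)^2\big].\tag{1}$$

The term $w\rho^2$ is part of the variance contributed by the uninformative tokens. Its coefficient has a simple zero at
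$$\lambda_c=\sqrt3/2.$$
For $\lambda<\lambda_c$ we have $w>0$, and this term favors orthogonal $k$ and $v$. For $\lambda>\lambda_c$ we have $w<0$, and it favors parallel $k$ and $v$.

**Collapse and release.** We now describe the mechanism informally. Write $k=\kappa k^\star+\eta v^\star+k_\perp$. From a random start, the value quickly approaches $v^\star$, so that $\rho\approx\eta$. Moving $v$ by $O(d^{-1/2})$ sets $y=-\ell\rho$, which cancels the mean of the prediction. The last term of (1) is then of order $e^{-cx^2}$. It acts as a wall: it prevents $\kappa$ from falling below order $d^{-1/2}$, but exerts almost no force beyond that scale. The key therefore stalls with $\|k_\perp\|\approx1$.

Above $\lambda_c$, the term $w\eta^2$ drives $\eta$ to $\pm1$ and shrinks the rest of the key. The wall holds $\kappa$ in place, while $k_\perp$ decays exponentially and soon becomes much smaller than $\kappa$. If $\lambda$ then drops below $\lambda_c$, the same term drives $\eta$ back to $0$ and expands the rest of the key. What remains to be expanded is almost exactly a multiple of $k^\star$.

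## 4 Fast recovery requires crossing the critical temperature

We begin on the manifold, where the inverse temperature may also depend on $d$.

**Proposition 2.** *Let $(k_0,v_0)\in\mathcal M$, and suppose that $\lambda_j\ge\underline\lambda$ for all $j$, where $\underline\lambda\in(0,1]$. Then, for all $j$,*
$$|\kappa_j|\le|\kappa_0|+\frac{C}{\underline\lambda}\sqrt{\frac{\log(d+\alpha j)}{d}}.$$

At a fixed temperature and from $\kappa_0=o(1)$, the convergence in Theorem 5 of Marion et al. (2025) thus takes time $e^{\Omega(d)}$. Our first main result extends this obstruction to random initialization, as long as the schedule avoids $\lambda_c$.

**Theorem 3.** *Suppose that $\lambda_c\notin I$, and let $(k_0,v_0)$ be uniform on $(\mathbb S^{d-1})^2$. With probability at least $1-p$, simultaneously for all monotone schedules with values in $I$ and all $j\ge0$,*
$$|k_j^\top k^\star|\le C\sqrt{\frac{\log(d+\alpha j)}{d}}.$$
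*In particular, reaching $|k_j^\top k^\star|\ge1/2$ takes training time at least $e^{cd}$.*

Since the bound holds for all schedules at once, it covers schedules chosen with knowledge of the trajectory. It concerns recovery of the key, and not the value or the risk at the training temperature. Indeed, the proof shows that below $\lambda_c$ the value converges exponentially fast.

Our second main result shows that the hypothesis $\lambda_c\notin I$ cannot be removed.

**Theorem 4.** *Suppose that $\lambda_c$ is interior to $I$, and let $(k_0,v_0)$ be uniform on $(\mathbb S^{d-1})^2$.*

*(i) Fix any sufficiently small $\delta>0$. For $d$ large, there are deterministic steps $j_1<j_2<j_3\le C_\delta(\log d)/\alpha$, independent of $(k^\star,v^\star)$, such that the schedule*
$$\lambda_j=\begin{cases}\lambda_c+2\delta,& j<j_1,\\ \lambda_c+\delta,& j_1\le j<j_2,\\ \lambda_c-\delta,& j\ge j_2\end{cases}\tag{2}$$
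*satisfies, with probability at least $1-p$,*
$$\min_{\pm}\big\|(k_{j_3},v_{j_3})\pm(k^\star,v^\star)\big\|\le 1/d.$$

*(ii) With probability at least $1-p$, every monotone schedule with values in $I$ has $|v_j^\top v^\star|\le1/2$ whenever $\alpha j\le c\log d$.*

With $\alpha=d^{-3}$, schedule (2) succeeds in $O(d^3\log d)$ steps. Each of its three temperatures, used alone, needs $e^{\Omega(d)}$ steps by Theorem 3. So does schedule (2) itself when started on $\mathcal M$ with $\kappa_0=o(1)$, by Proposition 2.

The first switch in (2) only serves to move the trajectory off a possible stable direction. The proof shows that a uniformly random $j_1$ in a suitable window works.

Finally, the output of (i) is accurate enough to be reused at another temperature. By (1), its risk at $\lambda=d^{-1/4}$ tends to $\varepsilon^2$, so it is asymptotically Bayes optimal.

## 5 Conclusion

At dimension-independent temperatures, the recovery theorem of Marion et al. (2025) admits no subexponential rate, and neither does any monotone schedule that stays away from $\sqrt3/2$. Crossing this value gives logarithmic training time. The force behind the acceleration is the variance of the uninformative tokens.

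Our analysis concerns the population risk of erf attention at fixed sequence length. It leaves open the case where $\lambda_c$ is an endpoint of $I$. Off the manifold, it also leaves open schedules that tend to zero, such as those in the experiments of Marion et al.

# Appendix

**Organization of the Appendix.** Section A states the four lemmas behind the main results. Section B proves the main results and the two dynamical lemmas. Section C proves the two technical lemmas. Section D discusses related work.

**Notation.** The symbol $o(1)$ refers to $d\to\infty$ with all other parameters fixed. Put
$$s=\lambda^2\gamma^2,\qquad \beta=\frac{\lambda}{\sqrt{(1+2s)(1+4s)}},\qquad f(x)=\mathbb E\phi,\qquad h(x)=\mathbb E\phi^2.$$
We use two Gaussian identities from Marion et al. (2025, Lemma 18(ii) and (vi)):
$$f(x)=\operatorname{erf}\big(\sqrt{1+4s}\,\beta x\big),\qquad h'(x)=2f'(x)\operatorname{erf}(\beta x).\tag{3}$$
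Let $2E$ be the sum of the last two terms of (1). Section B.1 shows that
$$2E=\gamma^2(1-2\nu f+h)+Q,\tag{4}$$
where
$$Q=hy^2+2y\big[(\ell f+\gamma^2h')\rho-\gamma^2f'\eta\big]+(\ell^2+w+2\ell\gamma^2f'+\gamma^4h'')\rho^2-2\gamma^4f''\eta\rho.$$
We view $E$ as a function of $(x,y,\nu,\eta,\rho)$ and write its partial derivatives as subscripts. It does not depend on $d$. Set $M=y+\ell\rho$. For $\lambda\in I$, formulas (3) and (4) give the following facts.

- We have $h\ge h(0)\ge c$. For bounded $y$,
$$E_x=\gamma^2f'(x)\big(\operatorname{erf}(\beta x)-\nu\big)+\tfrac12Q_x=O(e^{-cx^2}).$$
- The derivatives $E_y,E_\eta,E_\rho$ are linear in $(y,\eta,\rho)$ with bounded coefficients, and $yE_y+\eta E_\eta+\rho E_\rho=Q$.
- For $x\ge0$, both $1-f$ and the coefficients of the quadratic form $Q-M^2-w\rho^2$ are $O(e^{-cx^2})$.

Let $k_\perp,v_\perp$ be the components of $k,v$ orthogonal to $k^\star$ and $v^\star$. Put
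$$\sigma=k_\perp^\top v_\perp,\qquad \tau=(\eta,\sigma),\qquad N=\|k_\perp\|^2+\|v_\perp\|^2.$$
Then $\rho=\sigma+\nu\eta+\kappa y/m$, and $\mathcal M=\{y=0,\ \tau=0\}$.

## A Outline of the proofs of Theorems 3 and 4

**Step 1: Reduced equations.** Define
$$A=xE_x+\eta E_\eta+\rho E_\rho,\qquad B=yE_y-\gamma^2\nu f+\rho E_\rho.$$
Both are bounded when $y$ is bounded. The negative Riemannian gradient of $E$ is the vector field
$$\dot k=-(mE_xk^\star+E_\eta v^\star+E_\rho v)+Ak,\qquad \dot v=-(mE_yk^\star-\gamma^2fv^\star+E_\rho k)+Bv.$$
In coordinates, it reads
$$\begin{aligned}
\dot x&=-m^2(1-\kappa^2)E_x+x\eta E_\eta+(x\rho-y)E_\rho,\\
\dot y&=-m^2E_y-xE_\rho+By,\\
\dot\nu&=\gamma^2f\,(1-\nu^2)-(\eta-\nu\rho)E_\rho+\nu yE_y,\\
\dot\eta&=-E_\eta-\nu E_\rho+A\eta,\qquad \dot\sigma=-NE_\rho+(A+B)\sigma,\\
\dot k_\perp&=Ak_\perp-E_\rho v_\perp,\qquad \dot v_\perp=Bv_\perp-E_\rho k_\perp.
\end{aligned}\tag{5}$$
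We turn PGD into a continuous, piecewise smooth path. Iterate $j$ is placed at time $t=2\alpha j$. For $0\le\alpha'\le\alpha$, the point at time $2\alpha j+2\alpha'$ is obtained from it by a PGD step of size $\alpha'$.

**Lemma 5.** *While $y$ is bounded, this path satisfies (5) up to additive errors of the following sizes:*

- *$O(1/d)$ for $x$ and $\nu$;*
- *$O\big((|y|+|\tau|)/d\big)$ for $y$, $\eta$ and $\sigma$;*
- *$O(\sqrt N/d)$ for $k_\perp$;*
- *$O\big((\|v_\perp\|+(|y|+|\tau|)\sqrt N)/d\big)$ for $v_\perp$.*

**Step 2: Escape from the initialization.** Let $\mathcal G$ be the event that, at time $0$,
$$|x|,\ |y|,\ m|\sigma|\le K\qquad\text{and}\qquad m|\nu|,\ m|\eta|\in[1/K,K].$$
These variables have Gaussian limits, so we can fix $K$ with $\mathbb P(\mathcal G)\ge1-p/2$. PGD commutes with $(k,v)\mapsto(-k,-v)$, so we assume $\nu(0)>0$.

**Lemma 6.** *On $\mathcal G$, the following hold for every monotone schedule with values in $I$.*

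*(i) We have $|y|\le C$ at all times. There is $t_0=O((\log d)/d)$ such that, for $t\ge t_0$,*
$$|y|\le C|\tau|,\qquad|\dot\tau|\le C|\tau|,\qquad|\tau|\ge cd^{-1/2}e^{-Ct}.$$

*(ii) For any fixed $x_\star,\mu>0$, there is a time $t_1\in[t_0,C_{x_\star,\mu}\log d]$ at which $x\ge x_\star$, $\nu\ge1-\mu$ and $|\tau|=o(1)$. Moreover, $|x|\le C_{x_\star,\mu}$ on $[0,t_1]$.*

*(iii) We have $|\nu|\le1/2$ for $t\le c\log d$.*

Part (iii) is Theorem 4(ii). Theorem 3 follows from parts (i) and (ii), together with one Lyapunov function for each side of $\lambda_c$.

**Step 3: The wall.** The collapse takes place far from $\mathcal M$, so we need the sign of $E_x$ for arbitrary $\rho\in[-1,1]$.

**Lemma 7.** *There are $a>0$ and $\vartheta\in(0,1)$ with the following property. Put $\chi(x)=e^{-ax^2}$. For $\lambda$ near $\lambda_c$, bounded $y$ and large $x$, the quantities $1-f$ and $xE_x$ and the coefficients of $Q-M^2-w\rho^2$ are $O(\chi(x))$. Moreover,*
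$$E_x\le-\chi(x)^{2-\vartheta}+C\chi(x)\big(|M|+\|v-v^\star\|\big).\tag{6}$$

**Step 4: Dynamics near the critical temperature.** For small $\delta$, put $\delta'=\delta^{1+\vartheta}$ and define $x_\star$ by $\chi(x_\star)=\delta'$. Let $t_1$ be given by Lemma 6(ii) for the constant schedule $\lambda_c+2\delta$, with this $x_\star$ and $\mu=\delta^2/2$. Consider schedule (2) with its first switch after $t_1$. We call *transients* the three intervals of length $d^{-1/2}$ that follow $t_1$ and the two switches.

**Lemma 8.** *On $\mathcal G$, for all $t\ge t_1$, we have $x\ge x_\star$ and $\|v-v^\star\|\le C\delta$. Between switches,*
$$\dot M=-m^2\Big(M+O\big((\chi(x)+1/m)|\tau|\big)\Big).\tag{7}$$
*Outside the transients, $|M|\le C\delta'|\tau|$ and*
$$\dot\eta=-w(\eta+\sigma)(1-\eta^2)+O(\delta'|\tau|),\qquad\dot\sigma=-\gamma^2\sigma+O(\delta|\tau|),\tag{8}$$
$$\dot N\le2(w\eta^2+C\delta')N,\tag{9}$$
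$$\dot x/x=-m^2(1-\kappa^2)E_x/x+w\eta^2+O(\delta'+\delta/x_\star).\tag{10}$$
*The constants do not depend on $\delta$.*

In each stage, $|w|$ is of order $\delta$. As $\delta\to0$, both $\delta'$ and $\delta/x_\star$ are negligible compared with it. Theorem 4(i) follows by integrating (8)–(10) over the three stages.

## B Proofs of the main results

### B.1 Proof of Proposition 1 and of formula (4)

Gaussian integration by parts gives
$$\mathbb E[\phi Z]=yf+\gamma^2\rho f',\qquad \mathbb E[\gamma G_\star\phi Z]=\gamma^2(\nu f+\eta yf'+\gamma^2\eta\rho f''),$$
$$\mathbb E[\phi^2Z^2]=(\gamma^2+y^2)h+2\gamma^2y\rho h'+\gamma^4\rho^2h''.$$
The informative token contributes $\phi Z$ to the prediction and $\gamma G_\star$ to the label. An uninformative token corresponds to $x=y=0$ and $\gamma=1$. By (3), its contribution has mean $b\rho$ and second moment
$$\mathbb E\operatorname{erf}^2(\lambda G_k)+\frac{2b^2\rho^2}{\sqrt{1+4\lambda^2}}.$$
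The sum of the $L-1$ uninformative contributions therefore has mean $\ell\rho$ and variance $(L-1)\mathbb E\operatorname{erf}^2(\lambda G_k)+w\rho^2$. Independence gives (1), and expanding the square gives (4). ∎

### B.2 Proof of Proposition 2

The projection in PGD divides by a norm that is at least $1$. Hence, on or off $\mathcal M$,
$$|x_{j+1}|\le|x_j+2\alpha\dot x_j|,\tag{11}$$
where $\dot x_j$ is the right-hand side of the first equation of (5) at iterate $j$. On $\mathcal M$, for every $\lambda\ge\underline\lambda$,
$$|\dot x|\le2m^2\gamma^2f'(x)\le Cd\,e^{-c\underline\lambda^2x^2}.$$
Fix a horizon $\bar t$, and take $\bar x=C\underline\lambda^{-1}\sqrt{\log(d+\bar t)}$ so that $|\dot x|\le1/(d+\bar t)$ whenever $|x|\ge\bar x$. One step increases $|x|$ by at most $C\alpha d\le1$. Thus $|x|\le\max(|x_0|,\bar x)+2$ up to time $\bar t$. Dividing by $m$ concludes the proof. ∎

### B.3 Proof of Lemma 6

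**The initial phase.** Let $C_0>K$. While $|y|\le C_0+1$, Lemma 5 gives
$$\dot y=-m^2\big(hy+O(|\tau|)\big)+O(m|y|),\qquad|\dot\tau|\le C(|\tau|+|y|),\tag{12}$$
where the constant in $O(|\tau|)$ does not depend on $C_0$. Since $h\ge c$ and $|\tau|\le2$, the bound $|y|\le C_0$ is preserved if $C_0$ is large.

The derivatives of $\nu,\eta,\sigma$ are then bounded. Take $t_0=C(\log d)/d$ with $C$ large. On $[0,t_0]$, these three variables change by $o(d^{-1/2})$. On the same interval, while $|x|\le K+1$,
$$\dot x=-m^2\big(\tfrac12(\gamma^2+y^2)h'(x)+O(d^{-1/2})\big),\qquad \dot y=-m^2\big(hy+O(d^{-1/2})\big).$$
By (3), $xh'(x)\ge cx^2$ in this range. Hence $|x|$ stays at most $K+1$, and $|x|+|y|\le Cd^{-1/2}$ at time $t_0$.

In particular, $z=|y|/|\tau|$ is bounded at $t_0$. By (12),
$$\dot z\le-cm^2z+Cm^2+Cz(1+z),$$
so $z$ stays bounded forever. The other claims of (i) now follow from (12).

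**Growth of $\nu$.** Put $u=\operatorname{erf}^{-1}(\nu)$ and $r=x/u$. Fix a constant $C_1$ larger than $1+|r(t_0)|+\sup_I1/\beta$. We work on the maximal interval starting at $t_0$ on which
$$\nu(0)/2\le\nu\le1-\mu/2,\qquad|\tau|^2\le\nu/\log d,\qquad|r|\le C_1.\tag{13}$$
In the rest of this proof, constants may depend on $\mu$. Under (13), $u$ is comparable to $\nu$, and
$$\dot\nu=\gamma^2f(x)(1-\nu^2)+o(\nu),\qquad \dot x=-m^2\big(\gamma^2f'(x)(\operatorname{erf}(\beta x)-\operatorname{erf}(u))+o(u)\big).$$
Thus $|\dot\nu|\le C\nu$ and $|\dot u|\le Cu$. By the mean value theorem,
$$\dot r=-m^2\big(\omega(t)(r-1/\beta)+o(1)\big)\qquad\text{with }\omega(t)\ge c.\tag{14}$$
In particular, the last condition of (13) cannot be the first to fail.

Fix $c_0>0$ with $\sqrt{1+4s}>1+3c_0$ on $I$. For a small $\mu'>0$, split $I$ into finitely many subintervals on which $1/\beta$ varies by at most $\mu'/2$. A monotone schedule visits each subinterval during a single interval of time. By (14), we therefore have $r\ge1/\beta-\mu'$ outside an exceptional set of times of measure $O(1/d)$. For $\mu'$ small, (3) then gives
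$$f(x)\ge\operatorname{erf}((1+3c_0)u).$$
So, at non-exceptional times, $\dot\nu\ge c\nu$, and
$$\dot\nu\ge\gamma^2(1+2c_0)\nu\qquad\text{if }\nu\le\nu_1,\tag{15}$$
for a small enough constant $\nu_1$. The exceptional times change $\log\nu$ by $O(1/d)$ in total.

**Slower growth of $\tau$.** Let $D=\theta^2+\eta^2+\sigma^2/2$, which is comparable to $|\tau|^2$ by (i). While $\nu\le\nu_1$, the quantities $x$, $A$, $B$ and $N-2$ are $O(\nu_1)$, and $\rho=\sigma+O(\nu_1|\tau|)$. Hence (5) gives
$$\tfrac12\dot D\le-Q|_{x=0}+C\nu_1D.$$
At $x=0$ we have $f=f''=h'=0$. The coefficient of $\rho^2$ in $Q$ is positive there, because $\ell^2+w>0$. Also $\gamma f'(0)=\mathbb E[G_k\phi]$, so Cauchy–Schwarz gives $\gamma^2f'(0)^2\le h(0)$. Therefore
$$Q|_{x=0}\ge h(0)y^2-2\gamma^2f'(0)y\eta\ge-\gamma^2\eta^2.$$
After decreasing $\nu_1$, we obtain $\frac12\dot D\le\gamma^2(1+c_0)D$.

Compare this rate with (15). Both $\nu$ and $|\tau|$ start at order $d^{-1/2}$, so
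$$|\tau|\le C\min(\nu,d^{-c})$$
until $\nu$ first reaches $\nu_1$. This takes time $O(\log d)$. Reaching $1-\mu/2$ then takes bounded time, during which $|\tau|$ grows by a bounded factor by (i). So the interval defined by (13) ends only when $\nu=1-\mu/2$.

Since $\dot\nu$ is bounded, there is a non-exceptional time $t_1$ in this interval with $\nu\ge1-\mu$. At that time $x\ge\operatorname{erf}^{-1}(1-\mu)/(2\sup_I\beta)$, which exceeds $x_\star$ if we first decrease $\mu$. The bound on $|x|$ follows from $|r|\le C_1$. This proves (ii). Finally, $|\dot\nu|\le C\nu$ and $\nu(t_0)=O(d^{-1/2})$ give (iii). ∎

### B.4 Proof of Theorem 3

We work on $\mathcal G$. Fix a horizon $\bar t$, and take $\bar x=C\sqrt{\log(d+\bar t)}$ with $C$ large. Then all terms $O(de^{-cx^2})$ below are $O(1/(d+\bar t))$ when $|x|\ge\bar x$. One step changes $x$ by $o(1)$. It suffices to show that $|x|\le C\bar x$ up to time $\bar t$.

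**The case $I\subset(0,\lambda_c)$.** Here $w\ge c$. Let
$$V=1-\nu^2+\eta^2=\|v_\perp\|^2+\theta^2+\eta^2.$$
We have $|\tau|^2\le V$. Since $|\eta-\nu\rho|\le\sqrt{1-\nu^2}$, we also have $V\le C(1-\nu^2+\rho^2)$. For $t\ge t_0$, Lemmas 5 and 6(i) give
$$\tfrac12\dot V=-\gamma^2\nu f\,(1-\nu^2)-Q+(1-\nu^2)(yE_y+\rho E_\rho)+A\eta^2+O(V/d).$$
Consider the region $\{x\ge x_\star,\ V\le3\mu,\ \nu>0\}$, where $x_\star$ is large and $\mu$ is small. In this region,
$$\tfrac12\dot V\le-\tfrac{\gamma^2}{2}(1-\nu^2)-w\rho^2+C\big(e^{-cx_\star^2}+\mu+1/d\big)V\le-cV.$$
On its boundary $x=x_\star$,
$$E_x=-\gamma^2f'(x_\star)\big(1-\operatorname{erf}(\beta x_\star)\big)+O(\mu).$$
If $\mu$ is small given $x_\star$, this is at most a negative constant, so $\dot x>0$ there. The region is therefore forward invariant.

By Lemma 6(ii), the path is in the region at a time $t_1$, before which $x$ is bounded. Afterwards $V$ decays exponentially, so $\sum_j\alpha V_j\le C$, where the sum runs over the later iterates. For these iterates, (11) gives
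$$x_{j+1}\le(1+C\alpha V_j)\,x_j+C\alpha d\,e^{-cx_j^2}.$$
Iterating over an excursion above $\bar x$ yields $x\le C\bar x$ up to time $\bar t$.

**The case $I\subset(\lambda_c,\infty)$.** Here $w\le-c$. The argument uses only $|x(0)|\le K$ and $|y|\le C$, so by symmetry it suffices to treat an excursion with $x\ge\bar x$. In this paragraph, dots denote derivatives along the exact vector field (5) at a frozen temperature, and $g$ is the norm of that field. The next displays hold up to $O(de^{-cx^2})$.

We have $E_y=M$, $E_\rho=\ell M+w\rho$ and $y=M-\ell\rho$. Hence
$$g^2\le C(m^2M^2+\rho^2+1-\nu^2),$$
$$\dot x/x=(\rho-y/x)(\ell M+w\rho)\le-c\rho^2+CM^2,$$
$$\dot\nu\ge\tfrac{\gamma^2}{2}(1-\nu^2)-C(M^2+\rho^2).$$
Using $|\dot\rho|\le2g$, we also get $\dot M=-m^2M+O\big(m|M|+m|\rho|+\sqrt{1-\nu^2}\big)$. By Young's inequality,
$$2M\dot M\le-m^2M^2+C\rho^2+C(1-\nu^2)/m^2.$$
Consequently, the function
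$$\Lambda=\log x+(M^2-\nu)/m$$
satisfies
$$\dot\Lambda\le-c\big(\rho^2+mM^2+(1-\nu^2)/m\big)\le-cg^2/m.$$

The first two derivatives of $\Lambda$ in $(k,v)$ are $O(d)$. The Taylor remainder over one PGD step is thus $O(\alpha^2dg^2)$, which is absorbed by $-c\alpha g^2/m$. So each step increases $\Lambda$ by at most $C\alpha/(d+\bar t)$.

The temperature enters $\Lambda$ only through $\ell$, which is bounded and monotone along the schedule. Changes of temperature therefore add $O(1/m)$ in total. Hence $\Lambda$ increases by at most $C$ during the excursion. Since $\Lambda=\log x+O(1/m)$, we conclude that $x\le C\bar x$. ∎

### B.5 Proof of Lemma 8

We work on the maximal interval starting at $t_1$ on which $x\ge x_\star$ and $\|v_\perp\|\le C_2\delta$, for a constant $C_2>1$ chosen below. Both conditions hold at $t_1$. Since $\theta=O(1/m)$, on this interval $\nu$ stays positive, $\|v-v^\star\|\le3C_2\delta$, and $1-\nu=O(C_2^2\delta^2)$.

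Lemmas 6(i) and 7 give
$$E_y=M+O(\chi(x)|\tau|),\qquad E_\eta=O(\chi(x)|\tau|),\qquad E_\rho=\ell M+w\rho+O(\chi(x)|\tau|).\tag{16}$$
Differentiating $\rho=\sigma+\nu\eta+xy/m^2$ gives $\dot\rho=O(m|\tau|)$. Together with the equation for $y$, this proves (7).

At $t_1$ we have $|M|\le C|\tau|=o(1)$. At a switch, $M$ jumps by $O(\delta|\tau|)$. Thus (7) gives $|M|\le C\delta$ throughout. Since $|\dot\tau|\le C|\tau|$, it also gives
$$\frac{d}{dt}\frac{|M|}{|\tau|}\le-\frac{m^2}{2}\frac{|M|}{|\tau|}+Cm^2\delta'.$$
Hence $|M|\le C\delta'|\tau|$ outside the transients. None of these constants depends on $C_2$.

We next show that the interval never ends. We have $|E_\rho|\le C\delta$ and, for small $\delta$, $B=-\gamma^2+O(\delta)$. Therefore
$$\frac{d}{dt}\|v_\perp\|\le-\tfrac{\gamma^2}{2}\|v_\perp\|+C\delta,$$
which preserves $\|v_\perp\|\le C_2\delta$ if $C_2$ is large. At $x=x_\star$, (6) gives
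$$E_x\le-\delta'\big(\delta^{1-\vartheta^2}-C\delta\big)<0$$
for small $\delta$. This bound does not depend on $d$, so $\dot x>0$ there for large $d$. Neither condition can fail.

Outside the transients, (16) becomes $E_\eta=O(\delta'|\tau|)$ and $E_\rho=w\rho+O(\delta'|\tau|)$. Also $\rho=\eta+\sigma+O(\delta^2|\tau|)$ and $\sigma=O(\delta)$, so
$$A=w\eta^2+O(\delta').$$
Substituting into (5) gives (8) and (10). Finally,
$$\tfrac12\dot N=A\|k_\perp\|^2+B\|v_\perp\|^2-2E_\rho\sigma+O(N/d),$$
and $2|E_\rho\sigma|\le\frac{\gamma^2}{4}\|v_\perp\|^2+C\delta^2\|k_\perp\|^2$. This gives (9). ∎

### B.6 Proof of Theorem 4

Part (ii) is Lemma 6(iii). For (i), let $w_1,w_2,w_3$ be the values of $w$ in the three stages. Since $w'(\lambda_c)<0$, we have $w_1<w_2<0<w_3$. These numbers and their differences all have magnitude of order $\delta$. We work on $\mathcal G$.

**Choosing the first switch.** Let $q=\eta/\sigma$, with $|q|=\infty$ if $\sigma=0$. This is well defined because $\tau\ne0$. Put $q_i=w_i/\gamma^2$ and $\Delta=|q_1-q_2|/3$.

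When $|q|\le3$, we have $|\tau|\le4|\sigma|=O(\delta)$. In stage $i\in\{1,2\}$, after $t_1$ and outside the transients, (8) then gives
$$\dot q=\gamma^2(q-q_i)+O(\delta|q|+\delta').$$
Since $\Delta$ is of order $\delta$, it follows for small $\delta$ that
$$\frac{d}{dt}|q-q_i|\ge\frac{\gamma^2}{2}|q-q_i|\qquad\text{if }|q|\le3\text{ and }|q-q_i|\ge\Delta/2.\tag{17}$$
In particular, the cone $\{|q|\ge3\}$ is forward invariant. From $|q-q_i|\ge\Delta/2$, it is reached within time $C_\delta$.

Let $T_1=C_\delta\log d$ be a deterministic upper bound for $t_1+1$. Run the first stage indefinitely, and call a time in $[T_1,2T_1]$ *bad* if $|q-q_2|\le\Delta$. At a bad time, $|q-q_1|\ge2\Delta$. By (17), all bad times therefore lie within $C_\delta$ of the first one.

So, for each initialization in $\mathcal G$, only a fraction $O(1/\log d)$ of the steps in this window are bad. Averaging over the initialization, there is a deterministic step $j_1$ in the window such that
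$$\mathbb P\big(\mathcal G\cap\{j_1\text{ is bad}\}\big)\le p/2.$$
By rotational invariance, $j_1$ can be chosen independently of $(k^\star,v^\star)$. From now on we assume that $\mathcal G$ holds and that $j_1$ is not bad. This has probability at least $1-p$.

**Collapse.** During a transient, $\tau$ changes by $O(d^{-1/2}|\tau|)$. After the transient that opens the second stage, we thus still have $|q-q_2|\ge\Delta/2$. By (17), within time $C_\delta$ we get $|\eta|\ge3|\sigma|$, and this persists through the stage.

At that moment, Lemma 6(i) gives $|\eta|\ge d^{-C_\delta}$. By (8),
$$\frac{d}{dt}\log|\eta|\ge\frac{|w_2|}{3}-C\delta'\ge c\delta\qquad\text{whenever }\eta^2\le1/2.$$
After a further time $C_\delta\log d$, we therefore have $\eta^2\ge1/2$ for the rest of the stage. From then on, (9) gives $\dot N\le-c\delta N$.

Below we choose the duration $T_3=C_\delta\log d$ of the third stage, independently of the duration of the second. At all times $\dot N\le CN$, by (5) and Lemma 5. A second stage lasting a large enough multiple of $\log d$ therefore ensures that
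$$N\le d^{-4}\quad\text{throughout the third stage}.\tag{18}$$

**Release.** Under (18), we have $\|v-v^\star\|\le C/m$. Reset the clock at the end of the last transient, and introduce the moving barrier
$$\underline x(t)=x_\star e^{w_3t/8}.$$
We claim that $x\ge\underline x$ until $\kappa^2$ first reaches $1/2$. This holds at time $0$, when also $|M|\le C\chi(x_\star)$.

The function $t\mapsto\chi(\underline x(t))$ has a bounded derivative. As long as $x\ge\underline x$, equation (7) thus gives
$$|M|\le C\big(\chi(\underline x)+1/m\big).$$
Suppose that $x=\underline x$ at some time with $\kappa^2\le1/2$, and write $\chi=\chi(x)\le\delta'$. By (6),
$$E_x\le-\chi^{2-\vartheta}+C\chi^2+C\chi/m\le-\tfrac12\chi^{2-\vartheta}+C\chi/m.$$
The last expression is negative unless $\chi\le(2C/m)^{1/(1-\vartheta)}$, in which case it is at most $o(m^{-2})$. In both cases $m^2E_x\le o(1)$.

Moreover, $\eta^2\ge1/2-N$. Hence (10) gives $\dot x/x\ge w_3/4$, which exceeds the growth rate of the barrier. This proves the claim. Since $x\le m$, we reach $\kappa^2\ge1/2$ within time $C_\delta\log d$.

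At that time $\eta^2\le1/2$. Using $|\sigma|\le N$ in (8),
$$\frac{d}{dt}|\eta|\le-\frac{w_3}{4}|\eta|+Cd^{-4}\qquad\text{whenever }\eta^2\le1/2.$$
After another period $C_\delta\log d$, we have $|\eta|\le d^{-2}$ until the end of the stage. We take for $T_3$ the sum of these two periods plus one, rounded up to a whole number of steps.

At the end of the third stage, $\kappa$ and $\nu$ are positive, $|\eta|+\sqrt N\le2d^{-2}$, and $|\theta|\le C|\tau|/m$. Therefore $\|(k,v)-(k^\star,v^\star)\|\le Cd^{-2}\le1/d$. The three stages last $C_\delta\log d$ in total. ∎

## C Technical results

**Proof of Lemma 5.** For bounded $y$, the vector field has norm $O(\sqrt d)$ and is tangent to the spheres. Within a step, each normalizing factor is therefore $1+O(\alpha^2d)$, with time derivative $O(\alpha d)$.

Before normalization, the quantities $x,y,\nu,\eta,k_\perp,v_\perp$ are affine in time, with slopes given by (5) at the last iterate. The same holds for $\sigma=k_\perp^\top v_\perp$, up to a quadratic term whose coefficient is $O(|\sigma|+|E_\rho|)=O(|y|+|\tau|)$.

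It remains to bound the variation of the right-hand sides of (5) within a step. Every coordinate varies by $O(\alpha d)$, so the right-hand sides for $x$ and $\nu$ vary by $O(\alpha d^2)$.

The right-hand sides for $(y,\eta,\sigma)$ are linear in $(y,\eta,\sigma)$, with coefficients of size $O(d)$ that vary by $O(\alpha d^2)$. The vector $(y,\eta,\sigma)$ itself varies by $O(\alpha d(|y|+|\tau|))$. These right-hand sides thus vary by $O(\alpha d^2(|y|+|\tau|))$.

Finally, $A$ and $B$ vary by $O(\alpha d)$, and $E_\rho$ varies by $O(\alpha d(|y|+|\tau|))$. This gives the bounds for $k_\perp$ and $v_\perp$. The lemma follows from $\alpha d^2\le1/d$. ∎

**Proof of Lemma 7.** Since $s>0$, we can choose $a$ and $\vartheta$ such that
$$a<\frac{\lambda^2}{1+2s}\qquad\text{and}\qquad(2-\vartheta)a>\frac{2\lambda^2}{1+4s}\tag{19}$$
hold at $\lambda_c$, and hence uniformly nearby. By (3), the functions $1-f$ and $1-h$ and their derivatives are bounded by a polynomial times $e^{-\lambda^2x^2/(1+2s)}$. The first inequality of (19) therefore gives all the $O(\chi)$ claims.

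To prove (6), note that $|1-\nu|+|\eta-\rho|\le2\|v-v^\star\|$. Replacing $(\nu,\eta)$ by $(1,\rho)$ in (4) thus changes $E_x$ by $O(\chi\|v-v^\star\|)$. After this replacement, $G_\star=G_v$. With $\psi=1-\phi$, we then have $\gamma G_\star-\phi Z-\ell\rho=\psi Z-M$, and so
$$E_x=-\mathbb E\big[\psi\,|\partial_x\psi|\,Z^2\big]+M(yf'+\gamma^2\rho f'').$$
The second term is $O(\chi|M|)$.

In the first term, restrict $G_k$ to the unit interval centered at $-4sx/(\gamma(1+4s))$. There, $x+\gamma G_k=x/(1+4s)+O(1)$. As $x\to\infty$, the product of $\psi|\partial_x\psi|$ and the density of $G_k$ on this interval is
$$\exp\Big(-\Big(\frac{2\lambda^2+8s\lambda^2}{(1+4s)^2}+o(1)\Big)x^2\Big)=\exp\Big(-\Big(\frac{2\lambda^2}{1+4s}+o(1)\Big)x^2\Big).$$
Moreover,
$$\mathbb E[Z^2\mid G_k=z]=(y+\gamma\rho z)^2+\gamma^2(1-\rho^2),$$
whose integral over any unit interval is at least $\gamma^2/12$, for all $y$ and all $\rho\in[-1,1]$. By the second inequality of (19), $\mathbb E[\psi|\partial_x\psi|Z^2]\ge\chi(x)^{2-\vartheta}$ for large $x$. ∎

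## D Further discussion of related models

The model, the reduction to five overlaps, the manifold $\mathcal M$ and the risk formula are due to Marion et al. (2025). Their Appendix E reports a constant-temperature experiment in which the value is recovered while the key stalls, in qualitative agreement with Theorem 3.

Pantea and Dieuleveut (2026) prove convergence for axial attention at small constant inverse temperatures, from a generic point of $\mathcal M$. They study schedules numerically, and use a penalty to steer other initializations toward $\mathcal M$. The use of different temperatures for training and prediction, mentioned after Theorem 4, appears in their work. For softmax attention, Dohmatob (2025) derives mean-field formulas for the risk and describes the dynamics of the overlaps. Duranthon et al. (2026) compare activations on the corresponding invariant manifold and exhibit local minima outside it.

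Several of our tools are familiar. The separation of fast and slow variables is used, for example, by Berthier et al. (2024). The comparison of growth rates of small initial overlaps in Lemma 6 is in the spirit of Ben Arous et al. (2024). Logarithmically slow progress caused by rapidly decaying gradients is known from Soudry et al. (2018). What is specific to the present setting is that the sign change of $w$ at $\sqrt3/2$ lets a schedule bypass this slowdown.
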